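# Beyond a Single Request: When Certified Unlearning Can Retain Data Value under Continuous Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting valuable training points degrades a model, and an approximate unlearning certificate allows part of their value to be kept. Known optimal mechanisms do this for one request and with full access to the deleted data. We ask how much of that value survives a sequence of requests when the system may keep no secret state. Throughout, requests may depend on the data but not on the mechanism's random coins.

Suppose that error is measured in a fixed $L_1$-type metric, such as Euclidean distance or classification error under a fixed feature distribution. We prove that every accurate $(\epsilon,\delta)$-certified mechanism for one request, with $\delta\le1/2$, can then be converted into one for any number of requests. Its whole state is certified at level $(1+\gamma)\epsilon+O_\gamma(1)$ for fixed confidence. In each round its error and failure probability grow only by constant factors. The conversion stores a short tag computed before any request arrives and uses no data values. It retrains about $e^\epsilon$ times per round, so the result is statistical and not computational.

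For noiseless halfspaces with Gaussian features in dimension $d\ge3$, with $\epsilon\le d$ and at most a tenth of the data deleted, we determine the optimal error up to constants. Finally, we show that the geometric assumption cannot be dropped. For general metrics, the error can be forced to grow linearly in the number of rounds. For classification with a varying feature distribution, two rounds can remove the gain over retraining, up to a constant factor, at any prescribed finite budget.

## 1. Introduction

Users who withdraw their data are not always a random sample. If the most informative users leave, a model retrained on the remaining data can be much worse than the original. Certified unlearning [2, 3] only requires the updated model to be statistically close to a retrained one. This leaves room to keep some of the accuracy that retraining gives up.

He, Yang and Chang [1] pursue this possibility with Data Value-Weighted Unlearning (DVWU). They estimate the value of each point, weaken the update for valuable points, and report better accuracy than retraining over many rounds of deletion. Their error bounds, and hence their noise, grow at least linearly in the number of rounds.

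For a single request, Regehr, Kamath and Lowy [4] found the best worst-case accuracy for smooth strongly convex losses, up to the condition number. Retraining is optimal when $\epsilon\lesssim d$, and a mechanism that reads the whole original dataset does better when $\epsilon\gg d$. A deployed system faces a harder task. When the second request arrives, the first batch should already be gone.

**Motivation Example:** Train a linear SVM on $n$ separable points and delete the $m$ points nearest to the boundary. The remaining data leave an empty slab, and retraining cannot locate the boundary inside it. A certified mechanism may keep a few bits that select one of several candidate boundaries in the slab.

Now a second batch is deleted and the slab widens. The old candidates were computed from points that have just been withdrawn, so they must be discarded. The mechanism could round its old choice to a new candidate, but rounding errors then accumulate. It could secretly keep the original model and select again, but each selection spends more of the certificate.

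This leads to our research question:

*How much of the value of deleted data can certified unlearning retain under continuous deletion, and are data values needed to retain it?*

The answer depends on how error is measured. Our contributions are as follows. All accuracy guarantees concern requests that are independent of the mechanism's coins.

- **For cut metrics, many requests cost little more than one (Theorem 1).** Cut metrics include Euclidean distance and classification error under a fixed feature distribution. For every such problem, a tag fixed at training time matches the best single-request mechanism, up to constant factors and a budget overhead. The overhead is independent of the number of rounds and of the dimension.
- **A sharp rate for linear classifiers (Theorem 2).** For noiseless Gaussian halfspaces with $n\ge d\ge3$, $m\le n/10$ deletions and $\epsilon\le d$, the optimal error is of order
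$$\frac dn+\frac{m/n}{\sqrt{1+\min\{\epsilon,\ln(1+m/d)\}}}.$$
When $m\gg d$, the gain over retraining therefore begins at a budget that does not depend on $d$.
- **For general metrics, error can accumulate (Theorem 3).** On some finite metric problems, in which all but one point may be deleted, $T$ rounds without secret state multiply the error by $\Omega(T)$. This requires $\delta\le1/(10T)$.
- **With a varying feature distribution, the gain can disappear (Theorem 4).** On some classification problems, one request can be served with zero error at a constant budget. Yet two rounds without secret state give the error of retraining, up to a constant. With secret state, avoiding this over $T$ rounds takes a budget of $\Omega(T)$. Both statements allow $\delta\le1/20$.

Section 2 reviews related work and Section 3 defines the setting. Section 4 presents the framework, Section 5 applies it to linear classifiers, and Section 6 gives its limits. Section 7 concludes. Proofs are in the Appendix.

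## 2. Related Work

### 2.1 Machine Unlearning

The closest result is the single-request minimax theorem of [4]. Theorem 1 differs in treating any family of distributions and any number of requests. It also transfers the mean estimation rate of [4] to continuous deletion (Remark 2).

Certifying the internal state is the perfect unlearning of Neel, Roth and Sharifi-Malvajerdi [5]. Kuang and Xia [6] certify whole sequences of releases against matched retraining. Benarroch, Atif and Cappé [7] compare each release with a run that omits only the current batch. We keep the cumulative reference, which omits every deleted point. Requests that react to randomized releases [8] are outside our scope.

### 2.2 Data Value and Side Information

DVWU uses leave-one-out [9] and Shapley [10] values, computed either once or after every round. Our single-request benchmark may use any valuation, since it sees all the data.

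Several of our ingredients are known.

- Sampling $e^\epsilon$ candidates from a reference distribution is the probabilistic representation argument of Beimel, Nissim and Stemmer [11].
- Our tag uses the parity sketch of Kushilevitz, Ostrovsky and Rabani [12]. It is decoded with side information, as in Wyner–Ziv coding [13] and secure sketches [14].
- Chen, Compton, Kane and Li [15] bound list sizes through Sudakov's inequality for Gaussian means under additive contamination. Theorem 2 uses that idea for deletions. A logarithmic limit like the one in Theorem 2 occurs in estimation with missing data [16].
- The path weights in Theorem 3 are modeled on Brooks's counting quasimorphisms [17].

To our knowledge, the conversion theorem, the classification rate and both separations are new.

## 3. Problem Setting

### 3.1 Learning Problems and Deletion Requests

A learning problem consists of a family $\mathcal P$ of distributions, a model space $\mathcal H$, errors $\mathrm{err}_P:\mathcal H\to[0,\infty)$, a sample size $n$ and a total deletion budget $m$. The dataset $\mathcal D=\mathcal D^0$ is a multiset of $n$ independent draws from some $P\in\mathcal P$.

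A *request rule* chooses disjoint batches $\mathcal M^1,\dots,\mathcal M^T\subseteq\mathcal D$ of total size at most $m$. We write $\mathcal D^t=\mathcal D^{t-1}\setminus\mathcal M^t$. The rule may depend on $P$, on $\mathcal D$ and on its own coins, so it may target the most valuable points. It is independent of the mechanism's coins.

The problem is *metric* if $\mathrm{err}_P(w)=\rho(w,\theta_P)$, where $\theta_P\in\mathcal H$ and the pseudometric $\rho$ does not depend on $P$. We call $\rho$ a *cut metric* if models can be represented as functions $w:\Omega\to\{\pm1\}$ on a $\sigma$-finite measure space $(\Omega,\nu)$ with
$$\rho(w,w')=\nu\{w\ne w'\}<\infty .$$
Disagreement under a fixed feature distribution is a cut metric. So is Euclidean distance, up to scaling: represent $w$ by $(g,c)\mapsto\operatorname{sign}(\langle g,w\rangle-c)$, with Gaussian measure on $g$ and Lebesgue measure on $c$.

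The letters $c,C$ otherwise denote positive absolute constants. All maps are assumed measurable.

### 3.2 Certified Unlearning for One Request

Write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in E]\le e^\epsilon\Pr[Y\in E]+\delta$ for every event $E$, and likewise with $X$ and $Y$ exchanged. After mass at most $\delta$ is removed, the law of $X$ is then dominated by $e^\epsilon$ times the law of $Y$. In particular, for bounded $f\ge0$,
$$\mathbb E f(X)\le e^\epsilon\,\mathbb E f(Y)+\delta\sup f. \tag{1}$$

**Definition 1.** A *one-shot mechanism* is a pair of randomized maps $(\mathcal A,\mathcal U)$. It is $(\epsilon,\delta)$-certified if
$$\mathcal U(\mathcal D,\mathcal M)\approx_{\epsilon,\delta}\mathcal A(\mathcal D\setminus\mathcal M)$$
for all $\mathcal D$ and all $\mathcal M\subseteq\mathcal D$ with $|\mathcal M|\le m$. It is $(r,\beta)$-accurate if $\Pr[\mathrm{err}_P(\mathcal U(\mathcal D,\mathcal M))>r]\le\beta$ for every $P$ and every single-batch request rule, including the empty request.

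Here $\mathcal U$ sees all of $\mathcal D$. Any certified round of value-weighted unlearning is a special case.

### 3.3 Certified Unlearning in Continuous Deletion

**Definition 2.** A *continuous mechanism* starts in a random state $\sigma^0\sim\mathcal I(\mathcal D)$. It draws $\sigma^t$ from $(\sigma^{t-1},\mathcal D^{t-1},\mathcal M^t)$ by a fixed randomized rule. The state contains the published model $w^t$ and everything else stored apart from $\mathcal D^t$.

- It is $(\epsilon,\delta)$-*state-certified* if $\sigma^t\approx_{\epsilon,\delta}\mathcal I(\mathcal D^t)$ for every dataset, every admissible batch sequence and every $t$.
- It is $(\epsilon,\delta)$-*transcript-certified* if, under the same quantifiers, $(w^t,\dots,w^T)$ is $(\epsilon,\delta)$-close to the releases of a run started on $\mathcal D^t$ and given $\mathcal M^{t+1},\dots,\mathcal M^T$.
- It is $(r,\beta)$-accurate if $\Pr[\mathrm{err}_P(w^t)>r]\le\beta$ for every $P$, every request rule and every fixed $t$.

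State certification implies transcript certification by post-processing. A mechanism that is only transcript-certified may keep the deleted data in secret.

## 4. Tag-Based Unlearning Framework

### 4.1 From Certificates to Candidate Lists

An accurate certified mechanism forces its reference learner to produce a good model occasionally, from the retained data alone.

**Lemma 1.** *Let $(\mathcal A,\mathcal U)$ be $(\epsilon,\delta)$-certified and $(r,\beta)$-accurate, with $\delta\le1/2$. Let $L=\lceil4e^\epsilon\ln(1/\beta)\rceil$. For every $P$ and request rule, a list of $L$ independent draws from $\mathcal A(\mathcal D\setminus\mathcal M)$ contains a model of error at most $r$, except with probability $5\beta$.*

It remains to recognize a good candidate. The information kept for this purpose must work for lists that have not yet been drawn.

### 4.2 Tagging Strategy

Let $\rho$ be a cut metric. Fix a scale $\Delta>0$ and a base model $w_\circ$. Draw a Poisson process $\Pi$ of intensity $\nu/(2\Delta)$ and set
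$$b(w)=(-1)^{|\{\omega\in\Pi\,:\,w(\omega)\ne w_\circ(\omega)\}|}.$$
A Poisson variable of mean $\lambda$ is odd with probability $(1-e^{-2\lambda})/2$. Therefore
$$\Pr[b(w)\ne b(w')]=\tfrac12\bigl(1-e^{-\rho(w,w')/\Delta}\bigr). \tag{2}$$
The *code* $B(w)\in\{\pm1\}^k$ consists of $k$ independent copies of this bit. The map $B$ is drawn without looking at the data.

### 4.3 The Framework

**Algorithm 1: Tag-Based Unlearning in Continuous Deletion**

*Require:* a learner $\mathcal B$, a list learner $\mathcal L$, a random code of length $k$, and $\beta\in(0,1)$.

*Model training and tag calculation*

1. Draw the code $B$ and a model $\hat w\sim\mathcal B(\mathcal D^0)$.
2. With probability $1-\beta$ set $\tau=B(\hat w)$. Otherwise draw $\tau$ uniformly from $\{\pm1\}^k$.
3. Erase $\hat w$ and the coin used in step 2.

*Release in round $t=0,1,2,\dots$*

4. If $t\ge1$, erase $\mathcal M^t$ and the previous model.
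5. Draw a fresh list from $\mathcal L(\mathcal D^t)$.
6. Publish a member $w^t$ whose code is nearest to $\tau$ in Hamming distance. The state is $(B,\tau,w^t)$.

**Lemma 2.** *Algorithm 1 is $(k\ln2+\ln(1/\beta),0)$-state-certified for any choice of its components.*

*Suppose further that the problem has a cut metric, that $r>0$ and $\gamma\in(0,1]$, and that lists have at most $L$ members. Use the code of Section 4.2 with*
$$\kappa=\frac{\gamma^2}{64},\qquad \Delta=\frac{2r}{\kappa},\qquad k=\Bigl\lceil\max\Bigl\{(1+\gamma)\log_2\frac L\beta,\ \frac6\kappa\ln\frac1\beta\Bigr\}\Bigr\rceil .$$
*Conditionally on $\hat w$ and some member of the round-$t$ list both having error at most $r$, the error of $w^t$ is at most $r+\Delta\ln(8/\gamma)$, except with probability $3\beta$.*

**Theorem 1.** *Suppose that a metric problem has an $(\epsilon,\delta)$-certified, $(r,\beta)$-accurate one-shot mechanism, where $\delta\le1/2$, $r>0$ and $0<\beta\le1/10$. In each of the following cases there is an $(\epsilon',0)$-state-certified, $(r',9\beta)$-accurate continuous mechanism for any number of rounds.*

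*(a) The metric is a cut metric. For any $\gamma\in(0,1]$ one may take*
$$\epsilon'=(1+\gamma)\epsilon+C\gamma^{-2}\ln(1/\beta),\qquad r'=C\gamma^{-2}\ln(8/\gamma)\,r .$$

*(b) The model space is $\mathbb R^d$ with any norm. One may take*
$$\epsilon'=\epsilon+2d+C\ln(1/\beta),\qquad r'=2r .$$

*Apart from the retained data, the only data-dependent information used from one round to the next is a fixed tag of at most $\epsilon'/\ln2$ bits.*

Conversely, a certified continuous mechanism gives a one-shot mechanism by taking $T=1$. For these metrics the two settings are therefore equivalent up to the stated losses.

**Remark 1.** Algorithm 1 never examines a deleted batch when a request arrives, and it computes no data values. Under the hypotheses of Theorem 1, no static or dynamic valuation can improve the accuracy guarantee by more than those losses. Valuations may still save computation.

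**Remark 2.** For mean estimation on the unit ball with $m\le n/2$, the one-shot mechanism of [4] has expected squared error $O(1/n+(m/n)^2e^{-2\epsilon/(d+2)})$. Markov's inequality and part (b) give the same order, with probability $0.9$ in each round and without secret state. The overhead $2d+O(1)$ changes the bound only by a constant factor. For budgets below this overhead, retraining already attains the rate.

## 5. Tag-Based Unlearning for Linear Classifiers

Let $x\sim\mathcal N(0,I_d)$ and $y=\operatorname{sign}\langle\theta,x\rangle$, where $\theta$ is an unknown unit vector. The error is the misclassification probability.

**Theorem 2.** *Let $n\ge d\ge3$, $m\le n/10$ and $0\le\epsilon\le d$. Put*
$$r^*=\frac dn+\frac{m/n}{\sqrt{1+\min\{\epsilon,\ln(1+m/d)\}}}.$$

*(a) Some $(\epsilon,0)$-state-certified mechanism is $(Cr^*,0.1)$-accurate for any number of rounds.*

*(b) If $\delta\le1/4$, every $(\epsilon,\delta)$-certified one-shot mechanism has error greater than $cr^*$ with probability at least $1/2$, for some $\theta$ and request rule. This holds even if it may output arbitrary classifiers.*

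Taking $\epsilon=0$ shows that every retraining algorithm has worst-case error $\Omega((d+m)/n)$. The certificate divides the cost of deletion by about $\sqrt{1+\epsilon}$ until $\epsilon$ reaches $\ln(1+m/d)$. Raising the budget from there up to $d$ gains only a constant factor.

## 6. Limits of Value Retention

### 6.1 General Metrics

The accumulation of error in the motivating example can be unavoidable.

**Theorem 3.** *For every $T\ge2$ and every finite $\epsilon'\ge0$, there is a metric problem with a finite model space and $m=n-1$ such that:*

*(a) Some $(\ln(200T),0)$-certified one-shot mechanism is $(1,0.02)$-accurate.*

*(b) If $\delta\le1/(10T)$, every $(\epsilon',\delta)$-state-certified mechanism has error at least $(T-1)/6$ in round $T$ with probability at least $2/5$, for some distribution and request rule.*

### 6.2 Varying Feature Distributions

When the feature distribution varies with $P$, classification error need not come from a fixed metric. The separation is then stronger.

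**Theorem 4.** *Let $\epsilon'\ge0$ and $\eta\in(0,1/2]$, and let $T\ge32(\epsilon'+3)$ be an integer. There is a classification problem with $m=\lfloor\eta n\rfloor$, each of whose distributions is classified perfectly by a single signed feature, such that:*

*(a) For every $\epsilon\ge0$, some $(\epsilon,0)$-certified one-shot mechanism has zero error with probability at least $0.99-1/(1+e^{\epsilon})$.*

*(b) Every $(\epsilon',1/20)$-state-certified mechanism has expected error at least $\eta/8$ in round $2$, for some distribution and request rule.*

*(c) Every $(\epsilon',1/20)$-transcript-certified mechanism has expected error at least $\eta/8$ in one of the first $T$ rounds, for some distribution and request rule.*

*On this problem, exact retraining can achieve expected error at most $\eta/3$.*

The linear dependence on $T$ in (c) has the right order. A system that secretly keeps $\mathcal D$ can rerun an $(\epsilon,0)$-certified one-shot mechanism in every round. By composition it is $(2(T+1)\epsilon,0)$-transcript-certified.

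## 7. Conclusion

For Euclidean error, and for classification under a fixed feature distribution, the value that can be retained after one request can also be retained after many, up to the losses in Theorem 1. A tag computed at training time suffices. For general metrics and for varying feature distributions, continuous deletion can be much harder.

The results have several limitations. First, Algorithm 1 stores the retained data, and the general conversion retrains about $e^\epsilon$ times per round. We make no efficiency claim for it or for the list used in Theorem 2. Second, accuracy holds in each fixed round and for requests independent of the mechanism's coins. Third, the constants are not optimized, and large gains need a large $\epsilon$. The last restriction is inherent, because by (1) the reference learner fails with probability at most $e^\epsilon\beta+\delta$.

## Appendix A. Proofs

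### A.1 Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** By Markov's inequality, except with probability $4\beta$ the pair $(\mathcal D,\mathcal M)$ is such that $\mathcal U$ has error at most $r$ with conditional probability at least $3/4$. For such a pair, $\mathcal A(\mathcal D\setminus\mathcal M)$ has error at most $r$ with probability at least $e^{-\epsilon}(3/4-\delta)\ge e^{-\epsilon}/4$. All $L$ draws then fail with probability at most $\exp(-Le^{-\epsilon}/4)\le\beta$. ∎

**Proof of Lemma 2.** The law of $B$ does not depend on the data. Given $B$, every tag has probability in $[\beta2^{-k},1]$, whatever the training set. Given $(B,\tau)$, the law of $w^t$ depends only on $\mathcal D^t$. So the likelihood ratio between $\sigma^t$ and $\mathcal I(\mathcal D^t)$ is at most $2^k/\beta$ in both directions.

For accuracy, condition on $\hat w$ and on the list. Both are independent of $B$. Except with probability $\beta$ we have $\tau=B(\hat w)$.

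Some candidate lies within $2r$ of $\hat w$. By (2), each bit of its code differs from the corresponding bit of $B(\hat w)$ with probability at most $r/\Delta=\kappa/2$. By Chernoff's bound, it has more than $\kappa k$ mismatches with probability at most $e^{-\kappa k/6}\le\beta$.

Now consider a candidate at distance more than $\Delta\ln(8/\gamma)$ from $\hat w$. By (2), each pattern of mismatches has probability at most $((1+\gamma/8)/2)^k$. There are at most $2^{kH(\kappa)}$ patterns with at most $\kappa k$ mismatches, and the binary entropy satisfies $H(\kappa)\le2\sqrt\kappa=\gamma/4$. Also $\log_2(1+\gamma/8)\le\gamma/4$. So this candidate has at most $\kappa k$ mismatches with probability at most
$$2^{-k(1-\gamma/2)}\le\beta/L,$$
where we used $(1+\gamma)(1-\gamma/2)\ge1$.

By a union bound, except with probability $3\beta$ the selected candidate is within $\Delta\ln(8/\gamma)$ of $\hat w$. The triangle inequality finishes the proof. ∎

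**Proof of Theorem 1.** Let $\mathcal B(\mathcal D)=\mathcal U(\mathcal D,\emptyset)$, which has error at most $r$ except with probability $\beta$. Let $\mathcal L$ be the list of Lemma 1. The union $\mathcal M^1\cup\dots\cup\mathcal M^t$ is a valid single request, so the round-$t$ list fails with probability at most $5\beta$. Since $\ln L\le\epsilon+C\ln(1/\beta)$, Lemma 2 gives (a).

For (b), fix a maximal $r$-separated set $\mathcal N\subset\mathbb R^d$. Replace $\hat w$ by a nearest point of $\mathcal N$, which has error at most $2r$. Replace the list by all points of $\mathcal N$ within $3r$ of one of its members. By comparing volumes, the new list has at most $7^dL$ members. When neither failure above occurs, it contains the new $\hat w$.

Let $B$ assign independent uniform strings of length $k=\lceil\log_2(7^dL/\beta)\rceil$ to the points of $\mathcal N$. Except with probability $2\beta$, the tag equals $B(\hat w)$ and no other candidate has this code. Then $w^t=\hat w$. The first part of Lemma 2 and $\ln7<2$ give the stated budget. ∎

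### A.2 Proof of Theorem 2

We use four standard facts.

- **(F1)** Intersections of $L\ge2$ halfspaces in $\mathbb R^d$ have VC dimension at most $CdL\ln L$ [18]. For a class of VC dimension $V$, at least $CV$ independent samples estimate all its probabilities to within $1/20$, with probability $0.999$ [19].
- **(F2)** If $v_1,\dots,v_L$ are pairwise $\zeta$ apart and $g$ is standard Gaussian, then $\mathbb E\max_j\langle v_j,g\rangle\ge c\zeta\sqrt{\ln L}$. This mean exceeds the median by at most $C\max_j\|v_j\|$ [19].
- **(F3)** For $p\ge1$, a subset of the sphere $S^p$ of diameter $\alpha$ has uniform measure at most $(C\alpha)^p$.
- **(F4)** Homogeneous halfspaces induce at most $2(en/(d-1))^{d-1}$ strict sign patterns on $n\ge d$ points of $\mathbb R^d$ [20].

For a dataset $R$, let $V(R)$ be the set of unit vectors $w$ with $y\langle w,x\rangle\ge0$ on $R$. It contains $\theta$. The distance $\rho$ between two halfspaces is their angle divided by $\pi$.

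**Lemma 3.** *There is a constant $C_1$ with the following property. Let $L\ge2$ and $\max\{m,C_1dL\ln L\}\le m'\le n/10$. With probability $0.99$, for every $R$ obtained by deleting at most $m$ points:*

*(i) every member of $V(R)$ has error at most $Cm'/n$;*

*(ii) no $L$ members of $V(R)$ have all pairwise distances greater than $Cm'/(n\sqrt{\ln L})$.*

*Proof.* Write $y_ix_i=t_i\theta+g_i$. Here $t_i=|\langle\theta,x_i\rangle|>0$ almost surely, and $g_i$ is an independent standard Gaussian vector in $\theta^\perp$. Choose $b$ with $\Pr[t_i\le b]=5m'/n$. Then $b\le Cm'/n$.

Call $i$ a band index if $t_i\le b$. For large $C_1$, with probability $0.99$ there are at least $4m'$ band indices, and their vectors $g_i$ satisfy (F1) for intersections of at most $L$ halfspaces. At least three quarters of the band indices survive in $R$.

Let $\lambda\theta+v\in V(R)$ with $v\perp\theta$. If $\lambda\le0$, then $v\ne0$ and $\langle v,g_i\rangle\ge0$ on all surviving indices. A halfspace of Gaussian measure $1/2$ would then have frequency at least $3/4$, contradicting (F1). So every member of $V(R)$ is a positive multiple of some $\theta+v$, with $\langle v,g_i\rangle\ge-b$ on the surviving band indices.

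For any $L$ such vectors, (F1) gives
$$\Pr\bigl[\max_j\langle-v_j,g\rangle\le b\bigr]\ge0.7 .$$
Applied to one vector, this forces $\|v_j\|\le2b$. The maximum has median at most $b$, so by (F2) its mean is at most $Cb$. By (F2) again, two of the $v_j$ are within $Cb/\sqrt{\ln L}$ of each other. Finally, the angle between $\theta+v$ and $\theta+v'$ is at most $\|v-v'\|$. This proves both claims. ∎

**Upper bound.** We may assume $n\ge Cd$, since otherwise the claim is trivial. Put $\ell=\min\{\epsilon,\ln(1+m/d)\}$, and let $C_2$ be a large constant.

If $\ell\le C_2$, publish a canonical member of $V(\mathcal D^t)$. This is exact retraining. By Lemma 3(i) with $L=2$, its error is at most $C(m+d)/n$, which is $O(r^*)$.

Otherwise let $L=\lfloor e^{\ell/4}\rfloor$. For large $C_2$ we have $C_1dL\ln L\le m$, so Lemma 3 applies with $m'=m$. Take $r=Cr^*$ with $C$ large. Let $\mathcal L(R)$ greedily choose members of $V(R)$ at pairwise distance greater than $r$, stopping after at most $L$ choices. By Lemma 3(ii) it stops at a maximal separated set, so one member is within $r$ of $\theta$.

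Let $\mathcal B(\mathcal D)$ be any member of $V(\mathcal D)$. Lemma 3(i), with no deletions, bounds its error by $Cd/n\le r$. On datasets where $V$ is empty, all these procedures return a fixed vector.

Apply Lemma 2 with $\gamma=1$ and $\beta=0.01$. The error is $O(r^*)$ except with probability $0.05$. The budget is at most $2\ln L+C\le\ell/2+C\le\epsilon$.

**Lower bound.** We prove three bounds, whose maximum is of order $r^*$. In each, *success* means having error below a sufficiently small constant times the stated bound. For any classifier, the targets on which it has error at most $r$ form a set of Euclidean diameter at most $2\pi r$.

*The bound $d/n$.* Draw $\theta$ uniformly and delete nothing. Condition on the features and sum over the possible label vectors. By (F3) and (F4), the probability of error at most $r$ is at most
$$2\bigl(en/(d-1)\bigr)^{d-1}(Cr)^{d-1}.$$
This is below $1/2$ for $r=cd/n$.

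For the other two bounds assume $m\ge1$. Fix a unit vector $e_0$, and for unit $u\perp e_0$ write $\theta_u=\cos\phi\,e_0+\sin\phi\,u$.

*The bound $m/(n\sqrt{1+\epsilon})$.* Since $d\ge3$ and $\epsilon\le d$, (F3) provides $J=\lceil20e^\epsilon\rceil$ vectors $u_j$ at pairwise distance at least an absolute constant. The halfspaces $\theta_{u_j}$ all agree outside
$$E=\{x:|\langle e_0,x\rangle|\le\tan\phi\,\max_j|\langle u_j,x\rangle|\}.$$
This set has measure at most $C\phi\sqrt{1+\epsilon}$. Take $\phi=cm/(n\sqrt{1+\epsilon})$. By Markov's inequality, $E$ contains at most $m$ sample points with probability $0.95$. The rule deletes them in that case.

The labeled sample $R$ outside $E$ has the same law for every $j$. No classifier succeeds on two of the targets. Averaging the certificate over $j$, the success probability is at most $0.05+\delta+e^\epsilon/J<1/2$.

*The bound $m/(n\sqrt{1+\ln(1+m/d)})$.* Put
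$$h=cm/n,\qquad a=\sqrt{1+2\ln(1+m/d)},\qquad\tan\phi=h/a,$$
and draw $u$ uniformly. The rule deletes the points with $y\langle e_0,x\rangle\le h$, provided there are at most $m$. Their expected number is at most $n(h+\phi/\pi)\le m/20$, so this proviso holds with probability $0.95$.

Replace each such point by a blank symbol. Let $Q_u$ be the resulting law of one observation, and let $Q$ be the corresponding law for the target $e_0$. The blank has $Q$-mass $p_0=\Pr[|\langle e_0,x\rangle|\le h]\ge h/2$. Away from the blank, $Q_u\le Q$. The blank has $Q_u$-mass $p_0+p_1$, where the Gaussian tail bound gives
$$p_1\le\int_h^\infty e^{-a^2t^2/(2h^2)}\,dt\le he^{-a^2/2}\le hd/m .$$
On samples with at most $m$ blanks, the likelihood ratio of $Q_u^n$ to $Q^n$ is therefore at most $(1+2d/m)^m\le e^{2d}$.

Under $Q^n$, the output of $\mathcal A$ is independent of $u$. By (F3), it has error at most $c'\phi$ with probability at most $(Cc')^{d-2}$. The success probability of $\mathcal U$ is thus at most
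$$0.05+\delta+e^{\epsilon+2d}(Cc')^{d-2}.$$
Since $\epsilon+2d\le9(d-2)$, this is below $1/2$ for a small absolute constant $c'$. ∎

### A.3 Proof of Theorem 3

**The graph.** Let $q$ be a large power of two. Take a finite graph with layers $0,\dots,T$ and girth greater than $2T^2$. Every vertex outside layer $0$ has $q$ parents in the previous layer, and every vertex outside layer $T$ has $q$ children in the next. Such a graph exists because every finite graph has finite covers of arbitrarily large girth. We apply this to the complete layered graph with $q$ vertices per layer. A vertex counts as its own descendant.

At each vertex $v$ in layers $1,\dots,T-1$, fix a sign matrix $\psi_v$ indexed by parents and children, with zero row and column sums and operator norm $\sqrt{2q}$. The tensor product of a Hadamard matrix of order $q/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ has these properties.

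The weight of a path is a sum over its interior vertices. Passing through $v$ from a parent $p$ to a child $c$ contributes $\psi_v(p,c)$. The reverse passage contributes $-\psi_v(p,c)$, and any other passage contributes $0$. Within a subtree, write $W(a,b)$ for the weight of the path from $a$ to $b$. Then $W$ is antisymmetric, and
$$|W(a,b)+W(b,c)+W(c,a)|\le3, \tag{3}$$
because all terms cancel except those at the point where the three paths meet.

**The metric.** Let $\mathcal H$ be layer $0$. Link $\theta$ and $\theta'$ if they have a common descendant $v$ with $W(\theta,v)=W(\theta',v)$, where the weights are those of the unique descending paths. Let $\rho$ be the link distance, truncated at $T$. We claim that for any common descendant $v^*$,
$$\rho(\theta,\theta')\ge|W(\theta,v^*)-W(\theta',v^*)|/6. \tag{4}$$

This is clear if $\rho(\theta,\theta')=T$. Otherwise take a shortest chain of links. The descending paths that define its links, together with the two paths to $v^*$, form a connected subgraph with at most $2T^2$ edges. By the girth bound it is a tree. Within this tree, two applications of (3) show that each link changes $W(\cdot,v^*)$ by at most $6$. This proves (4).

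Under $P_\theta$, a data point is a uniformly random descendant of $\theta$, and the target is $\theta$. We choose $n$ large after fixing the graph.

**Proof of (a).** The retained set is nonempty. Choose a canonical vertex $v$ in it. The function $W(\cdot,v)$ takes at most $2T$ values on the layer-$0$ ancestors of $v$. Fix one representative ancestor for each value.

If $\mathcal D$ contains a layer-$0$ ancestor of $v$, select the representative with the same value as a canonical such ancestor. Otherwise select any representative. Output the selection with probability $0.99$, and a uniform representative otherwise. Set $\mathcal A(R)=\mathcal U(R,\emptyset)$.

The likelihood ratio is at most $200T$. For large $n$, the dataset contains $\theta$ with probability at least $0.99$, and the selected representative is then within distance $1$ of $\theta$.

**Proof of (b).** For $\xi\in\{-1,0,1\}$, draw a path as follows. The vertex $v_0=\theta$ is uniform, and $v_1$ is a uniform child. For $t\ge1$, the next vertex is the child $c$ with probability
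$$\bigl(1+\xi\,\psi_{v_t}(v_{t-1},c)\bigr)/q .$$
Round $t$ deletes all points that are not descendants of $v_t$. These requests exceed the budget only if $\mathcal D$ misses $v_T$. That event has probability $o(1)$ as $n\to\infty$, and we absorb it into the $o(1)$ terms below.

Because rows and columns sum to zero, the edge $(v_{t-1},v_t)$ is uniform for each $\xi$. By regularity, the law of $\mathcal D^t$ given the path depends only on $v_t$. So, given $(v_t,\mathcal D^t)$, the parent $v_{t-1}$ is uniform.

Condition on $(v_t,\mathcal D^t)$. By state certification, after removing mass $\delta+o(1)$ on average, the law of $\sigma^t$ given $v_{t-1}=p$ has a density $f_p\le e^{\epsilon'}$ with respect to $\mathcal I(\mathcal D^t)$. Given $p$, the next vertex is independent of $\sigma^t$.

Compare the joint law of $(\sigma^t,v_{t+1})$ with the law in which $v_{t+1}$ is an independent uniform child. Their $L_1$ distance is, on average, at most
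$$\delta+o(1)+\int\frac1{q^2}\sum_c\Bigl|\sum_p\psi_{v_t}(p,c)f_p\Bigr|\,d\mathcal I(\mathcal D^t)\ \le\ \delta+e^{\epsilon'}\sqrt{2/q}+o(1).$$
The last step uses Cauchy–Schwarz and the operator norm of $\psi_{v_t}$.

The triple $(\sigma^1,v_1,\mathcal D^1)$ has the same law for all $\xi$. Each later triple is obtained from the previous triple and the next vertex by a kernel that does not depend on $\xi$. Comparing both $\xi=1$ and $\xi=-1$ with $\xi=0$, one step at a time, the two laws of $(\sigma^T,v_T)$ are at total variation distance at most
$$T\bigl(\delta+e^{\epsilon'}\sqrt{2/q}\bigr)+o(1).$$
This is below $0.15$ for large $q$ and $n$.

For $\xi=\pm1$ we have $W(\theta,v_T)=\xi(T-1)$. By (4), given $v_T$, the possible targets for the two signs are at distance at least $(T-1)/3$. A model with error below $(T-1)/6$ therefore identifies $\xi$. For one of the signs, this must fail with probability at least $(1-0.15)/2-o(1)\ge2/5$. Averaging gives a fixed $\theta$. ∎

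### A.4 Proof of Theorem 4

**The problem.** Choose a large integer $q$ and put $K=q^{T-1}$. Then choose $N\gg K$, and finally choose $n$ large. The $o(1)$ terms refer to this order of choices. Put $\alpha=\eta/(1-1/(4K))$.

A point has features $x\in\{-1,0,1\}^N$, one further feature called its *name* in $\{0,\dots,N\}$, and a label. A distribution is specified by a set $S_1\subseteq[N]$ of size $K$ and signs $s\in\{\pm1\}^{S_1}$. It produces three kinds of points.

- With probability $1-\alpha$, the point has $x=0$, name $0$ and label $+1$.
- With probability $\alpha/2$, it is a *pointer*. It has $x=0$, a uniform name in $S_1$ and label $+1$.
- With probability $\alpha/2$, it is *informative*. It has name $0$ and a uniform label $y$. Its features satisfy $x_i=ys_i$ for $i\in S_1$, and its other features are independent uniform signs.

For $z\in\{\pm1\}$, the literal $(i,z)$ predicts $+1$ exactly when $zx_i\ge0$. Each of the $K$ *correct* literals $(i,s_i)$, $i\in S_1$, has zero error.

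**Proof of (a).** Suppose that a pointer survives, and let $i$ be the smallest surviving pointer name. Read $s_i$ from an informative point of $\mathcal D$, using $+1$ if there is none. Output the literal on feature $i$ with this sign with probability $e^\epsilon/(1+e^\epsilon)$, and with the opposite sign otherwise.

If no pointer survives, output the majority vote of the literals consistent with the retained data. With $\mathcal A(R)=\mathcal U(R,\emptyset)$, this mechanism is $(\epsilon,0)$-certified.

Only the accuracy of the second case needs checking. By the law of large numbers, if no pointer survives then at least a fraction $1/(2K)-o(1)$ of the informative points survive. Simultaneously for all choices of $K$ incorrect literals, these are jointly consistent with at most a fraction $2^{-K}+o(1)$ of the informative points. So fewer than $K$ incorrect literals remain, and the vote has zero error. These statements hold with probability $1-o(1)$.

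At $\epsilon=0$ the mechanism depends only on the retained data. Its expected error is at most $\alpha/4+o(1)\le\eta/3$, which proves the last sentence of the theorem.

**Deleted names cannot be used.** Draw $S_1$ and $s$ uniformly. Round $1$ deletes all informative points. Later rounds keep only the pointers with names in uniformly random nested sets $S_1\supset S_2\supset\cdots$, of fixed positive sizes. The total deleted mass is at most $\alpha(1-1/(2K))<\eta$. So the requests respect the budget with probability $1-o(1)$.

Restrict a classifier $w$ to $\{\pm1\}^N$ with name $0$, and let $\widehat w(A)$ be its Fourier coefficients. For $S\subseteq S_1$ put
$$F(w,S)=\sum_{A\subseteq S,\ |A|\text{ odd}}\widehat w(A)\prod_{i\in A}s_i .$$
This is the odd part of a conditional expectation of $w$. It therefore lies in $[-1,1]$ and is an odd function of $s_S$. On informative points $\mathbb E[y\,w(x)]=F(w,S_1)$, so
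$$\mathrm{err}_P(w)\ge\frac\eta4\bigl(1-F(w,S_1)\bigr). \tag{5}$$

Given $(S_t,\mathcal D^t)$, the set $S_1\setminus S_t$ and the signs are uniform. If $w$ is trained afresh on $\mathcal D^t$, Parseval's identity therefore gives
$$\mathbb E\bigl(F(w,S_1)-F(w,S_t)\bigr)^2\le K/(N-K).$$
Under either kind of certification, $w^t$ is $(\epsilon',\delta)$-close to such a fresh model, where $\delta=1/20$. By (1),
$$\mathbb E\,|F(w^t,S_1)-F(w^t,S_t)|\le2\delta+o(1). \tag{6}$$

**Proof of (b).** Take $S_2=\{i\}$ with $i$ uniform in $S_1$. Starting from $\sigma^1$, run the second update separately for each $i\in S_1$, obtaining models $w^{(i)}$. This is a post-processing of $\sigma^1$ that does not involve $s$. Put
$$\bar F=\frac1K\sum_{i\in S_1}F(w^{(i)},\{i\}).$$

If $\sigma^1$ is replaced by $\mathcal I(\mathcal D^1)$, all these models become independent of $s$. The summands are then $c_is_i$, with coefficients $|c_i|\le1$ independent of $s$. Hoeffding's inequality gives $\Pr[\bar F>1/4]\le e^{-K/32}\le e^{-T/32}$. By state certification, in the real run
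$$\mathbb E\bar F\le\tfrac14+e^{\epsilon'-T/32}+\delta+o(1). \tag{7}$$

Together with (6), this gives
$$\mathbb EF(w^2,S_1)\le\tfrac14+e^{-3}+3\delta+o(1)<0.46 .$$
By (5), the expected error exceeds $\eta/8$.

**Proof of (c).** Take $|S_t|=q^{T-t}$ and put $F_t=F(w^t,S_t)$. First consider the reference run started on $\mathcal D^1$. All its releases are independent of $s$. Define
$$G_t=\exp\Bigl(\tfrac14\sum_{j\le t}F_j\Bigr).$$
As a function of $s$, $G_t$ is bounded by $e^{T/4}$ and is determined before $S_{t+1}$ is drawn.

Each nonempty Fourier set lies in $S_{t+1}$ with probability at most $1/q$. By Parseval's identity, the mean square difference between $\mathbb E_s[G_t\mid s_{S_{t+1}}]$ and $\mathbb E_sG_t$ is at most $e^{T/2}/q$. Moreover, $F_{t+1}$ is an odd function of $s_{S_{t+1}}$ bounded by $1$, so $\mathbb E_se^{F_{t+1}/4}\le\cosh(1/4)\le e^{1/32}$. Hence
$$\mathbb EG_{t+1}\le e^{1/32}\,\mathbb EG_t+e^{(T+1)/4}/\sqrt q .$$

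Also $\mathbb EG_1\le e^{1/32}$. It follows that $\mathbb EG_T\le e^{T/32}+o(1)$. By Markov's inequality, the average $\bar F=T^{-1}\sum_tF_t$ exceeds $1/4$ with probability at most $e^{-T/32}+o(1)$ in the reference run.

Transcript certification at round $1$ now gives (7) for the real run. Averaging (5) and (6) over $t$, the mean expected error over the $T$ rounds exceeds $\eta/8$. So this holds for some round and some distribution. ∎
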